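# The angle-weighted HS-DY projection method at zeros with scalar Jacobian: instability, and exact rates for accurate line searches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kumam et al proposed a projection method for monotone equations that mixes Hestenes-Stiefel (HS)-like and Dai-Yuan (DY)-like parameters with a weight given by an angle. On seven of their ten test problems the iterates stay on a line, where the parameter has no effect. We determine its effect off that line, near an interior zero where the operator is smooth with Jacobian $aI$, for starts on a nondegenerate ray.

Let $a\ge1$, and let the line search become exact as its parameter $\sigma$ tends to zero. The logarithm of the angle between direction and residual then follows a piecewise linear expanding map. We start at distance $\sigma^p$, for almost every $p>4$, and let $\sigma\to0$ before the iteration count grows. With over-relaxation, exactly one quarter of the iterations reduce the residual. The proportion is one half for HS, zero for any positive constant weight, and one without the memory term. The worst-case convergence factor of the over-relaxed hybrid is at most $1-c\sqrt\sigma$, and this order is attained. With the published parameters, one of the original test problems has chaotic runs and runs nine times slower asymptotically than those reported.

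**KEYWORDS** conjugate gradient method, monotone equations, projection method, rate of convergence, interval maps

**MSC CLASSIFICATION** 65H10; 65K05; 90C30; 37E05

## 1 | INTRODUCTION

Given a continuous monotone map $G:\mathbb R^n\to\mathbb R^n$ and a closed convex set $B\subset\mathbb R^n$, we consider the equation
$$G(t)=0,\quad t\in B.\tag{1}$$

Many derivative-free methods for (1) combine a conjugate gradient (CG) direction with the hyperplane projection of Solodov and Svaiter.¹ Kumam et al² use a two-term direction of the kind studied by Zhang et al³ and Cheng.⁴ Their CG parameter is a convex combination of HS-like and DY-like parameters, following Andrei.⁵ Its distinctive feature is the weight, which is the squared sine of the angle between the new residual and the old direction.

The known rates for such methods are upper bounds that do not isolate the effect of the CG parameter. Jin et al⁶ treat a general class of directions under Lipschitz continuity and an error bound. They obtain a contraction factor $1-c\sigma^2$ for the projection step, where $\sigma$ is the line search parameter. Yoon et al⁷ prove linear rates for the direction $-G$ under strong monotonicity and a different step size rule.

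Most of the benchmark runs in Kumam et al² do not isolate it either. All their initial points are constant vectors, and in their Problems 2–4, 6–8 and 10 both $G$ and the projection onto $B$ map constant vectors to constant vectors. In exact arithmetic the direction is then $-G$ at every iteration.

We therefore ask what the hybrid parameter does on such problems when the start is not on this line. We work near an interior zero with Jacobian $aI$, which is the situation of separable systems with identical components. The starts lie on a ray along which $G$ bends to second order. We prove the following.

- The collinear regime is unstable if its signed contraction factor is nonzero and at most $1/7$, barring ties in the line search (Theorem 1).
- Let $a\ge1$. In the iterated limit described in the abstract, the over-relaxed hybrid has $1/4$ of the collinear speed. HS has $1/2$, and DY has $0$. Without relaxation the hybrid has $1/16$ (Theorem 2).
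- For $a\ge 1$, over-relaxation and accurate line searches, the bound $1-c\sigma^2$ improves to $1-c\sqrt\sigma$, and the exponent is sharp (Theorem 3).
- With the published parameters, Problem 6 has runs that follow any prescribed pattern of fast and slow steps without two consecutive fast ones (Theorem 4).

The study of a method through its renormalized iterates goes back to Akaike.⁸ Chaos in gradient methods was investigated by Pronzato et al⁹ and by van den Doel and Ascher.¹⁰ There it comes from distinct eigenvalues, whereas here the Jacobian has one eigenvalue and the memory term is the cause. The stalling of DY resembles the jamming of the Fletcher-Reeves method found by Powell.¹¹

Section 2 recalls the algorithm, Section 3 contains the analysis, Section 4 treats the test problem, and Section 5 concludes.

## 2 | ALGORITHM

Write $G^{(k)}=G(t^{(k)})$ and $y^{(k-1)}=G^{(k)}-G^{(k-1)}$. The directions of Kumam et al² are $d^{(0)}=-G^{(0)}$ and
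$$d^{(k)}=-G^{(k)}+\beta^{(k)}\Big(d^{(k-1)}-\frac{\langle G^{(k)},d^{(k-1)}\rangle}{\|G^{(k)}\|^2}G^{(k)}\Big),\tag{2}$$
where
$$\beta^{(k)}=\frac{(1-\theta^{(k)})\langle G^{(k)},y^{(k-1)}\rangle+\theta^{(k)}\|G^{(k)}\|^2}{\|d^{(k-1)}\|^2+\max\{0,\langle d^{(k-1)},y^{(k-1)}\rangle\}},\qquad 
\theta^{(k)}=1-\frac{\langle G^{(k)},d^{(k-1)}\rangle^2}{\|G^{(k)}\|^2\|d^{(k-1)}\|^2}.\tag{3}$$
We set the stopping tolerance to zero.

**Algorithm 1**

**Step 0.** Choose $t^{(0)}$, $\sigma>0$, $\rho\in(0,1)$ and $\gamma\in(0,2)$. Put $k=0$.

**Step 1.** Stop if $G^{(k)}=0$. Otherwise form $d^{(k)}$.

**Step 2.** Let $\alpha^{(k)}$ be the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ with
$$-\langle G(t^{(k)}+\alpha d^{(k)}),d^{(k)}\rangle\ge\sigma\alpha\|d^{(k)}\|^2.\tag{4}$$

**Step 3.** With $w=t^{(k)}+\alpha^{(k)}d^{(k)}$ and $\zeta=\langle G(w),t^{(k)}-w\rangle/\|G(w)\|^2$, set $t^{(k+1)}=P_B[t^{(k)}-\gamma\zeta G(w)]$. Increase $k$ and return to Step 1.

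For comparison we also use *constant weights* $\theta^{(k)}\equiv\theta\in[0,1]$, where $\theta=0$ is HS and $\theta=1$ is DY, and the *memoryless method* $\beta^{(k)}\equiv0$. In all cases $\langle G^{(k)},d^{(k)}\rangle=-\|G^{(k)}\|^2$.

**Definition 1.** The *tilt* $\tau_k\ge0$ is the tangent of the angle between $G^{(k)}$ and $-d^{(k)}$.

Within one iteration we drop the index $k$ and write $+$ for $k+1$. Let $\hat G^+=G^+/\|G^+\|$, and let $\Pi$ be the orthogonal projection onto $d^\perp$. By (2) and (3),
$$\tau^+=\frac{\big|\,\|G^+\|-(1-\theta^+)\langle\hat G^+,G\rangle\big|\;\|\Pi\hat G^+\|\;\|d\|}{\|d\|^2+\max\{0,\langle d,G^+-G\rangle\}}\le1+\frac{\|G^+\|}{\|G\|}.\tag{5}$$
For Algorithm 1, $\theta^+=\|\Pi\hat G^+\|^2$.

## 3 | CONVERGENCE ANALYSIS

We assume $N_1$ and $N_2$ throughout, and $N_3$ and $N_4$ where stated.

$N_1$ The map $G$ has a zero $\bar t$ in the interior of $B$ and is $C^3$ near $\bar t$.

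$N_2$ $G'(\bar t)=aI$ with $a>0$.

$N_3$ (Nondegenerate ray) $t^{(0)}=\bar t+r_0z$ with $r_0>0$, where $z$ is a fixed unit vector and $b(z)\ne0$. Here $b(z)$ is the component of $G''(\bar t)[z,z]/(2a)$ orthogonal to $z$.

$N_4$ (Accurate line search) $a\ge1$, and $1-\rho\le K\sigma$ for a fixed $K$.

For example, let $G(t)=(h(t_1),\dots,h(t_n))$ with $h''\neq0$ at the root. Then $b(z)\ne0$ exactly when $z$ has two different nonzero entries.

Put $r_k=\|t^{(k)}-\bar t\|$ and
$$s_k=a\alpha^{(k)}(1+\tau_k^2),\qquad v_k=1-s_k,\qquad q_k=1-\gamma s_k.$$
Let $\bar\alpha$ be the largest $\rho^i$, $i\ge0$, with $(a+\sigma)\rho^i<1$. Set $\bar s=a\bar\alpha$, $\bar v=1-\bar s$ and $\bar q=1-\gamma\bar s$. The parameters are *regular* if $\bar q\ne0$ and $(a+\sigma)\rho^i\ne1$ for all $i\ge0$.

We write $A\asymp A'$ if $A/A'$ lies between two positive constants, $A\sim A'$ if $A/A'\to1$, and $A\ll A'$ if $A/A'\to0$. Unless stated otherwise, constants depend only on $G,z,\gamma,K$.

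**Lemma 1.** *A run started sufficiently near $\bar t$ has the following properties. So does any run converging to $\bar t$, from some index on.*

(i) *The projection $P_B$ is inactive, $r_{k+1}\le r_k$, and $\tau_k\le3$.*

(ii) *For $\alpha\le1$, test (4) has the form $\alpha(1+\tau_k^2)(a+\sigma+O(r_k))\le1$.*

(iii) *Under $N_4$, if $\sigma$ and $r_k/\sigma$ are small, then $v_k\asymp\bar v\asymp\sigma$.*

*Proof.* Monotonicity gives $\langle G(w),t-\bar t\rangle\ge\zeta\|G(w)\|^2$, and $\zeta>0$ by (4). Hence $\|t-\gamma\zeta G(w)-\bar t\|\le r$. Since $\|G(t)\|=ar(1+O(r))$, (i) follows from $N_1$ and (5).

Part (ii) follows from
$$-\langle G(t+\alpha d),d\rangle=\|G\|^2-\alpha(a+O(r))\|d\|^2,\qquad\|d\|^2=(1+\tau^2)\|G\|^2.$$

In (iii) the trial $\alpha=1$ fails. Applying (ii) to the accepted step and to the preceding trial gives $\rho a/(a+2\sigma)<s\le a/(a+\sigma/2)$. The same bounds hold for $\bar s$. □

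For $\tau\ge0$ and $v\in(0,1)$, put $s=1-v$, $q=1-\gamma s$ and
$$\omega=\frac{v^2}{v^2+\tau^2},\quad\lambda=\frac{\gamma s\omega}{v},\quad X=1-\lambda v,\quad Y=(1-\lambda)\tau,\quad R=\sqrt{X^2+Y^2},$$
$$H=-\lambda(\tau^2+qv),\qquad M=\theta R^2+(1-\theta)H,\qquad D=1+\tau^2+\lambda v.$$
Here $\theta=Y^2/R^2$ for Algorithm 1, and $\theta$ is the given weight otherwise. Define
$$f(\tau,v)=\frac{|Y|\,|M|}{R^2D},\qquad\kappa(\tau,v)=\frac{R}{\sqrt{1+\tau^2}}.\tag{6}$$
Since $\gamma<2$, we have $2v<1+q$. Expanding $R^2$ then gives
$$R^2=1+\tau^2-\gamma s\,[\,2v(1-\omega)+(1+q)\omega\,]\ge q^2+\tau^2.\tag{7}$$

The next lemma reduces an iteration in $\mathbb R^n$ to the scalar map $f$.

**Lemma 2.** *Consider Algorithm 1 or a constant weight, in the setting of Lemma 1. If $v>0$ and $r/(vR)$ is small, then*
$$\frac{\|G^+\|}{\|G\|}=\kappa(\tau,v)+O\Big(\frac rv\Big),\qquad\tau^+=f(\tau,v)+O\Big(\frac r{vR}\Big).$$
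*The first estimate also holds for the memoryless method.*

*Proof.* Let $e=-d/\|d\|$. Divide all values of $G$, all directions and all displacements by $\langle G,e\rangle$, leaving $r$ unscaled. Then
$$G=e+\xi,\quad\xi\perp e,\quad\|\xi\|=\tau,\qquad d=-(1+\tau^2)e,\qquad a(w-t)=-se.$$
Within distance $O(r)$ of $\bar t$ we have $G'=aI+O(r)$, so $G(w)=ve+\xi+O(r)$. Thus $\nu=G(w)/\|G(w)\|$ is within $O(r/v)$ of the unit vector along $ve+\xi$. Since $a(t^+-t)=-\gamma s\langle\nu,e\rangle\nu$,
$$G^+=V+O(r/v),\qquad V:=G-\lambda(ve+\xi)=Xe+(1-\lambda)\xi.$$
This proves the first estimate, and also $\hat G^+=V/R+O(r/(vR))$.

The expression for $\tau^+$ in (5) has denominator at least $1$, so it is Lipschitz in the pair $(G^+,\hat G^+)$ on bounded sets. Its value at $(V,V/R)$ is $f$, because
$$\langle V,V-G\rangle=H,\qquad\|d\|^2+\langle d,V-G\rangle=(1+\tau^2)D,\qquad\langle d,V-G\rangle\ge0.\quad□$$

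In particular, for regular parameters, a run converging to $\bar t$ with $\tau_k\equiv0$ has $\|G^{(k+1)}\|/\|G^{(k)}\|\to|\bar q|$. We call $|\bar q|$ the *collinear factor*. The next lemma shows how the nonlinearity creates a tilt.

**Lemma 3.** *Use the scaling of the last proof, and put $\delta=r+\tau$. If $v>0$ and $\delta/v$ is small, then $\langle G^+,e\rangle=q+O(r+\delta^2/v^2)$ and*
$$\Pi G^+=\Big(1-\frac{\gamma s}v\Big)\xi+\gamma s\Big(\frac1v-v-1-q\Big)r\,b(e)+O\Big(\frac{\delta^2}{v^2}\Big).$$

*Proof.* For $x,x'$ within $O(r)$ of $\bar t$,
$$G(x')-G(x)=a(x'-x)+G''(\bar t)\big[\tfrac{x+x'}2-\bar t,\;x'-x\big]+O(r^2\|x'-x\|).\tag{8}$$
Before scaling, $t-\bar t=re+O(r\delta)$ and $w-\bar t=vre+O(r\delta)$. So (8) gives
$$\langle G(w),e\rangle=v+O(r),\qquad\Pi G(w)=\xi-(1-v^2)r\,b(e)+O(r\delta).$$
Hence
$$a(t^+-t)=-\gamma s\Big[e+\frac{\xi-(1-v^2)r\,b(e)}v\Big]+O\Big(\frac{\delta^2}{v^2}\Big).$$
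Before scaling, $t^+-\bar t=qre+O(r\delta/v)$. Now apply (8) to $t$ and $t^+$. Its second-order term is $-\gamma s(1+q)r\,G''(\bar t)[e,e]/(2a)+O(r\delta/v)$, and both claims follow. □

**Lemma 4.** *Let $v\to0$. If $\gamma\in(1,2)$, then $f$ has the following orders.*

| Range | $\lim\kappa$ | Algorithm 1 | $\theta=0$ | constant $\theta\in(0,1]$ |
|---|---|---|---|---|
| $\sqrt v\ll\tau\ll1$ | $1$ | $\tau^3$ | $v\tau$ | $\tau$ |
| $v\ll\tau\ll\sqrt v$ | $1$ | $(v/\tau)^3$ | $(v/\tau)^3$ | $v/\tau$ |
| $0<\tau\ll v$ | $\gamma-1$ | $\tau/v$ | $\tau/v$ | $\tau/v$ |

*For Algorithm 1 in the second range, $f\sim(2\gamma-1)\gamma^2v^3/\tau^3$.*

*If $\gamma=1$, the first two rows remain valid for Algorithm 1. In the third range, with $\chi=\tau/v$, we then have*

- *$f\asymp\chi$ and $\kappa\sim\chi$ if $\chi\gg v^{3/4}$;*
- *$f\asymp(v/\chi)^3$ and $\kappa\sim\chi$ if $v\ll\chi\ll v^{3/4}$;*
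- *$f\asymp\chi/v$ and $\kappa\sim v$ if $\chi\ll v$.*

*Proof.* Always $D\asymp1$. In the first range $\lambda\sim\gamma v/\tau^2\to0$, so
$$X,R\to1,\qquad Y\sim\tau,\qquad H\sim-\gamma v=o(Y^2).$$
In the second range $\lambda\to\infty$ and $\lambda v\to0$. So $X,R\to1$, $Y\sim-\gamma v/\tau$, $\lambda v\sim Y^2/\gamma$ and $\lambda\tau^2\sim\gamma v=o(Y^2)$. Thus
$$H=(1-1/\gamma+o(1))Y^2.$$
In both ranges $M=Y^2+(1+o(1))H$ for Algorithm 1, $M=H$ for $\theta=0$, and $M\to\theta$ for constant $\theta>0$. This gives the first two rows.

In the third range $\lambda v\to\gamma$ and $Y\sim-\gamma\chi$. If $\gamma>1$, then $R\to\gamma-1$ and $H\to\gamma(\gamma-1)>0$, so $M\asymp1$ for every weight.

If $\gamma=1$, then $X\sim v+\chi^2$ and $H=-sv$, so $M=Y^2-svX^2/R^2$. For $\chi\gg v$ this gives $R\sim\chi$ and
$$M=(1+o(1))\chi^2-(1+o(1))v^3/\chi^2.$$
For $\chi\ll v$ it gives $R\sim v$ and $M\sim-v$. Substitute in (6). □

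For fixed regular parameters of Algorithm 1, define
$$S=\{\tau\in[0,3]:(a+\sigma)\bar\alpha(1+\tau^2)<1\},\qquad F(\tau)=f\big(\tau,\,1-\bar s(1+\tau^2)\big).$$
By (7), $F$ is continuous on $S$. If $\tau_k$ lies in a fixed compact subset of $S$ and $r_k$ is small, Lemmas 1 and 2 give
$$\alpha^{(k)}=\bar\alpha,\qquad G^{(k+1)}\neq0,\qquad|\tau_{k+1}-F(\tau_k)|\le C_0r_k.\tag{9}$$
The constant $C_0$ depends on the parameters and on that subset.

**Theorem 1.** *Suppose $N_3$ holds, the parameters are regular, and $\bar q\le1/7$. Then*
$$\mu:=\lim_{\tau\downarrow0}\frac{F(\tau)}\tau=\frac{1-\bar q}{(2-\bar q)|\bar q|}\Big(\frac{1-\bar q}{\bar v}-1\Big)>1.$$
*Let $\ell\in S$ be any positive number with $F(\tau)>\tau$ on $(0,\ell]$. For every sufficiently small $r_0$, Algorithm 1 reaches a tilt greater than $\ell$ within $O(\log(1/r_0))$ iterations. The constants here may depend on the parameters and on $\ell$.*

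*Proof.* We drop the bars. At $\tau=0$ we have $\lambda=(1-q)/v$, $X=q$, $M=q(q-1)$ and $D=2-q$. Also $v<(1+q)/2\le4/7$, so $\lambda>1$. This gives the formula for $\mu$, and
$$\mu>\frac{(1-q)(1-3q)}{(2-q)(1+q)|q|}\ge\frac{4(1-q)(1-3q)}{9|q|}>1,\qquad\frac1v-v-1-q>\frac1{28}.\tag{10}$$

Fix $k$ and let $r_0\to0$. By induction, (9) and Lemma 3 give
$$\tau_k=O(r_0),\qquad e_k=\pm z+O(r_0),\qquad r_k=|q|^kr_0+O(r_0^2).$$
In the scaling of Lemma 2, $\beta^+=q(q-1)/(2-q)+O(r_0)$. The component of $e$ orthogonal to $G^+$ is $-\Pi G^+/q+O(r_0^2)$. Therefore (2) yields
$$\xi^+=\hat G^+-e^++O(r_0^2)=\frac{\beta^+}{q|q|}\Pi G^++O(r_0^2).$$
By Lemma 3, (10) and $b(-z)=b(z)$, there is $c_0>0$, independent of $k$, such that
$$\xi_{k+1}=\mu\,\xi_k-c_0|q|^kr_0\,b(z)+O(r_0^2),\qquad\xi_0=0.$$
Hence $\lim_{r_0\to0}\tau_k/r_0\ge c_0\|b(z)\|\mu^{k-1}$ for each $k\ge1$.

Choose $\eta>0$ with $F(\tau)\ge(1+2\eta)\tau$ on $[0,\ell]$. Then choose $k$ so that $\tau_k\ge C_0r_0/\eta$ for all small $r_0$. By (9) and $r_j\le r_0$, from index $k$ on the tilt grows by a factor at least $1+\eta$ until it exceeds $\ell$. □

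We next measure the cost of this instability. Under $N_3$ and $N_4$, take $r_0=\sigma^p$ and define
$$E(p)=\lim_{k\to\infty}\ \lim_{\sigma\to0}\ \frac{\log(\|G^{(k)}\|/\|G^{(0)}\|)}{k\log|\bar q|}.\tag{11}$$
This is the number of digits gained per iteration, relative to a collinear run.

**Theorem 2.** *Suppose $N_3$ and $N_4$ hold. If $\gamma\in(1,2)$, then for almost every $p>4$ the limits in (11) exist and have the following values.*

| Method | memoryless | HS | Algorithm 1 | constant $\theta\in(0,1]$ |
|---|---|---|---|---|
| $E(p)$ | $1$ | $1/2$ | $1/4$ | $0$ |

*If $\gamma=1$, then for almost every $p>4$ the memoryless method has $E(p)=1$ and Algorithm 1 has $E(p)=1/16$.*

*Proof.* By Lemma 1, $r_k\le\sigma^p$ and $v_k\asymp\sigma$. The memoryless method has $\tau_k=0$ and $\kappa=|q_k|$, so Lemma 2 gives $E=1$.

For the other methods, Lemma 4 shows that $\tau\asymp\sigma^x$ implies $f\asymp\sigma^{T(x)}$, for $x$ other than a break point of the following map $T$. When $\gamma>1$, it is given by this table.

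| $T(x)$ | $0<x<\frac12$ | $\frac12<x<1$ | $x>1$ |
|---|---|---|---|
| Algorithm 1 | $3x$ | $3-3x$ | $x-1$ |
| HS | $x+1$ | $3-3x$ | $x-1$ |
| constant $\theta>0$ | $x$ | $1-x$ | $x-1$ |

When $\gamma=1$, the map for Algorithm 1 is unchanged on $(0,7/4)$. It equals $6-3x$ on $(7/4,2)$ and $x-2$ on $(2,\infty)$. Take $p$ irrational, so that its orbit avoids all break points.

At the first step $\xi=0$, and Lemma 3 gives $\|\Pi G^+\|\asymp\sigma^{p-1}$ and $\langle G^+,e\rangle\sim q_0$. The first factor in the numerator of (5) is of order one. Indeed, if $\gamma>1$, then $\hat G^+\to-e$ and $\|G^+\|\to\gamma-1$. If $\gamma=1$, then $\hat G^+\to e$, $\|G^+\|\to0$ and $\theta^+\to0$. Thus
$$\tau_1\asymp\sigma^{p-1}/|q_0|\asymp\sigma^{T(p)}.$$

By (7), the error in the tilt in Lemma 2 is $O(\sigma^{T(p)})$ at every step. Since $T(x)\le\max\{x-1,3/2\}$ and $T(p)>2$, we have $T^k(p)<T(p)$ for $k\ge2$. The error is therefore negligible, and induction gives
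$$\tau_k\asymp\sigma^{T^k(p)}\qquad(k\ge1),$$
with constants that may depend on $k$, $p$ and the weight. Lemmas 2 and 4 now give, for $k\ge0$,
$$\lim_{\sigma\to0}\frac{\log(\|G^{(k+1)}\|/\|G^{(k)}\|)}{\log|\bar q|}=g(T^k(p)).$$
Here $g$ is the indicator of $(1,\infty)$ if $\gamma>1$, and $g(x)=\min\{1,\max\{0,x-1\}\}$ if $\gamma=1$. So $E(p)$ is the time average of $g$ along the orbit of $p$.

For a constant $\theta>0$, the orbit ends at a fixed point in $(0,\frac12)$, so $E=0$.

For HS, an irrational orbit cannot remain in $(\frac12,1)$, where its distance from $3/4$ triples at each step. It eventually alternates between $(0,\frac12)$ and $(1,\frac32)$, so $E=1/2$.

For Algorithm 1, the orbit enters the invariant interval $(0,\frac32)$. Let $A_1,A_2,A_3$ be its three thirds. The map $T$ sends $A_1$ and $A_2$ affinely onto $(0,\frac32)$, and translates $A_3$ onto $A_1$. It therefore preserves the probability density $\varphi$ equal to $1$ on $A_1$ and $\frac12$ on $A_2\cup A_3$. Under $\varphi$, the itinerary is a stationary Markov chain with transition matrix and distribution
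$$\begin{pmatrix}1/3&1/3&1/3\\1/3&1/3&1/3\\1&0&0\end{pmatrix},\qquad\big(\tfrac12,\tfrac14,\tfrac14\big).$$
The chain is irreducible, and the itinerary determines the point because $|(T^2)'|\ge3$. Hence $T$ is ergodic. By Birkhoff's theorem,¹² the time average of $g$ equals $\int g\varphi$ almost everywhere on $(0,\frac32)$. This integral is $1/4$ if $\gamma>1$, and $\frac12\int_1^{3/2}(x-1)\,dx=1/16$ if $\gamma=1$. Preimages of null sets under $T$ are null, so the conclusion holds for almost every $p>4$. □

*Remark 1.* For Algorithm 1 with $\gamma>1$, in the limit $\sigma\to0$ each iteration multiplies the residual norm by either $\gamma-1$ or $1$. Under $\varphi$, the gaps between productive iterations are independent, and equal $j\ge2$ with probability $\frac13(\frac23)^{j-2}$. The branch $3x$ comes from the squared sine in (3), and it is what distinguishes the hybrid from HS.

*Remark 2.* The order of the limits in (11) is part of the statement. We make no claim about almost every infinite run at fixed $\sigma$. The remaining results do concern infinite runs with fixed parameters.

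The next lemma adapts the interval covering argument of Li and Yorke¹³ to actual starting points.

**Lemma 5.** *Assume the hypotheses of Theorem 1. Let $J_0,J_1,\dots$ be drawn from a finite family of compact intervals in $S$, with $J_0\subset(0,\ell]$ and $J_{i+1}\subset\operatorname{int}F(J_i)$. Then there are arbitrarily small $r_0$ such that, for some $k_0$, we have $\tau_{k_0+i}\in J_i$ for all $i\ge0$.*

*Proof.* Fix a small $r^*$. By Theorem 1, there is a least $k_0$ such that $\tau_{k_0}>\ell$ for some $r_0\in(0,r^*]$. By (9), all runs with $r_0\in(0,r^*]$ use the step $\bar\alpha$ before index $k_0$. So $(t^{(k_0)},d^{(k_0)})$ is continuous in $r_0$, and $\tau_{k_0}\to0$ as $r_0\to0$. Hence $\tau_{k_0}$ maps some compact interval $L_0\subset(0,r^*]$ onto $J_0$.

Suppose that the iterate and direction at index $k_0+i$ are continuous on $L_i$, and that $\tau_{k_0+i}(L_i)=J_i$. By (9), the next iterate and direction are continuous on $L_i$. If $r^*$ is small enough for the finite family, (9) also gives $\tau_{k_0+i+1}(L_i)\supset J_{i+1}$. Choose a compact interval $L_{i+1}\subset L_i$ that is mapped onto $J_{i+1}$. Any $r_0\in\bigcap_iL_i$ has the required property. □

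**Theorem 3.** *Suppose $N_4$ holds and $\gamma\in(1,2)$. There are $c,C>0$ such that Algorithm 1 satisfies the following for all small $\sigma$.*

(i) *Every infinite run converging to $\bar t$ has $\limsup_k\|G^{(k)}\|^{1/k}\le1-c\sqrt\sigma$.*

(ii) *Suppose also that $N_3$ holds, the parameters are regular, and $a\bar v\ge2\sigma$. Then there are arbitrarily small $r_0$ with $\liminf_k\|G^{(k)}\|^{1/k}\ge1-C\sqrt\sigma$.*

*If $K\ge4$, then for every small $\sigma$ some $\rho$ meets the parameter conditions in (ii).*

*Proof.* (i) Put $u=2\sqrt{\omega+v}$. The definitions and (7) give
$$|Y|\le\tau+u,\qquad|M|\le Y^2+|H|\le Y^2+u^2,\qquad R^2\ge1+\tau^2-u^2.$$
If $u^2\le1/3$, Young's inequality and $(1+\tau^2)^2\ge4\tau^2$ yield
$$f\le\frac{\frac43\tau^3+Cu^3}{\frac23(1+\tau^2)^2}\le\frac\tau2+C'u^3.$$
If $u^2>1/3$, the last bound holds after enlarging $C'$, because $f\le2$ by (5) and (7).

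Discard finitely many iterations, so that $v_k\asymp\sigma$, and put $x_k=\tau_k^{2/3}$. By Lemma 2, as $k\to\infty$,
$$x_{k+1}\le2^{-2/3}x_k+C(\omega_k+\sigma)+o(1).$$
Let $\Omega_m$ be the mean of $\omega_k$ over $k<m$. Summing shows that, for large $m$, the mean of $x_k$ over $k<m$ is at most $C(\Omega_m+\sigma)$.

If $\Omega_m\le\sqrt\sigma$, at least half of these indices therefore have $x_k\le4C\sqrt\sigma$. For them $\tau_k^2=O(\sigma^{3/2})$, so $\omega_k\ge c\sqrt\sigma$. In either case $\Omega_m\ge c'\sqrt\sigma$. Finally, (7) and $\tau_k\le3$ give
$$\log(\|G^{(k+1)}\|/\|G^{(k)}\|)\le-c\,\omega_k+o(1).$$
Averaging proves (i).

(ii) We have $(a+\sigma)\bar\alpha=(1-\bar v)(1+\sigma/a)<1-\bar v/2$, so $[0,\sqrt{\bar v/2}\,]\subset S$. Let
$$\tau_*=\big((2\gamma-1)\gamma^2\bar v^3\big)^{1/4}\asymp\sigma^{3/4}.$$
On $[0,2\tau_*]$ we have $v=\bar v-\bar s\tau^2\sim\bar v$. By Lemma 4,
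$$F(\tau)\sim\tau_*^4/\tau^3\qquad(\bar v\ll\tau\le2\tau_*).\tag{12}$$

We claim that $F(\tau)>\tau$ on $(0,\tau_*/2]$ for small $\sigma$. Otherwise take a sequence of counterexamples with $\sigma\to0$, along which $\tau/\bar v$ either tends to infinity or is bounded. In the first case $F(\tau)/\tau\ge16-o(1)$ by (12). In the second case $\lambda\asymp1/\bar v$, and $H$ and $R^2$ are positive and of order one. So $M\asymp1$ and $F(\tau)/\tau\to\infty$. Both cases are contradictions.

Since $\bar q<0$, Theorem 1 applies with $\ell=\tau_*/2$. Let $J=[\tau_*/2,2\tau_*]$. By (12), $F(\tau_*/2)\sim8\tau_*$ and $F(2\tau_*)\sim\tau_*/8$, so $J\subset\operatorname{int}F(J)$. Also $J\subset\operatorname{int}F([\ell',\ell])$ for small $\ell'>0$, since $F(0)=0$. Lemma 5 gives runs with $\tau_k\in J$ for all large $k$. On $J$ we have $\omega\asymp\sqrt\sigma$, so $\kappa\ge1-C\sqrt\sigma$ by (7). Lemma 2 proves (ii).

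For the last claim put $s'=1-2\sigma/a$. Take $\rho=(s'/a)^{1/i}$, with the largest $i\ge1$ for which $\rho\le s'$. Then $\rho>s'^2\ge1-4\sigma$ and $(a+\sigma)\rho^i<1<(a+\sigma)\rho^{i-1}$. So the parameters are regular and $a\bar v=2\sigma$. □

*Remark 3.* Restarts remove the effect. Suppose the parameters are regular and $d^{(k)}$ is reset to $-G^{(k)}$ at bounded intervals. Along any run converging to $\bar t$, (9) and $F(0)=0$ give $\tau_k\to0$. The residual ratio then tends to the collinear factor $|\bar q|$.

## 4 | APPLICATION TO A BENCHMARK TEST PROBLEM

Problem 6 of Kumam et al² is
$$G_i(t)=t_i-\sin|t_i-1|,\qquad B=\Big\{t:\sum_it_i\le n,\ t_i\ge-1\Big\}.$$
The published parameters are $\rho=0.8$, $\sigma=10^{-4}$ and $\gamma=1.2$. The solution has all entries equal to $0.489026\ldots$, and $N_1$ and $N_2$ hold with $a=1.872268\ldots$. The second derivative of each component is nonzero there. The parameters are regular, with
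$$\bar\alpha=0.512,\qquad\bar v\approx0.041398,\qquad\bar q\approx-0.150322,\qquad\mu\approx95.3,\qquad[0,0.2]\subset S.$$

The collinear factor is visible in their Table 6. From the first initial point, the residual is $5.95\cdot10^{-6}$ after 7 iterations for $n=1000$, and $2.00\cdot10^{-6}$ after 8 iterations for $n=5000$. Indeed $2.00/(5.95\sqrt5)\approx0.150$.

Call iteration $k$ *fast* if $\|G^{(k+1)}\|/\|G^{(k)}\|<0.16$, and *slow* if this ratio exceeds $0.812$.

**Theorem 4.** *Consider this problem with the published parameters, and let $z$ be a unit vector with two different nonzero entries. Prescribe any infinite sequence of the words "fast" and "slow" in which "fast" never occurs twice in a row. There are arbitrarily small $r_0>0$ such that the run from $\bar t+r_0z$ follows this sequence from some iteration on.*

*Proof.* We first show that $F(\tau)>\tau$ on $(0,0.06]$. There $0.0379\le v\le0.0414$ and $1.15\le\gamma s\le1.155$. Hence
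$$\lambda\ge\Lambda(\tau):=\frac{0.0435}{0.00172+\tau^2},\qquad H\ge\lambda(0.00568-\tau^2)>0,\qquad D\le2.16.$$
By (7),
$$R^2D\le(1.0036-0.845\lambda v)(1.0036+\lambda v)\le1.02.$$
For $\tau\le0.03$ we have $\lambda\ge16.6$ and $H\ge0.079$. Since $M\ge\min\{R^2,H\}$,
$$F(\tau)/\tau\ge15.6\,\min\{1/2.16,\ 0.079/1.02\}>1.$$
On $[0.03,0.06]$ the function $\tau\Lambda(\tau)-\tau$ is concave and exceeds $0.43$ at both ends. So $|Y|\ge0.43$, and $M\ge Y^2$ gives $F\ge0.43^3/1.02>0.06$. Theorem 1 thus applies with $\ell=0.06$.

Direct evaluation of (6) gives Table 1.

**TABLE 1** Rounded values of the reduced map

| $\tau$ | $v$ | $\lambda$ | $R^2$ | $M$ | $F(\tau)$ | $\kappa$ |
|---|---|---|---|---|---|---|
| 0.0005 | 0.04140 | 27.8 | 0.0227 | 0.172 | 0.047 | 0.151 |
| 0.002 | 0.04139 | 27.7 | 0.0247 | 0.155 | 0.157 | 0.157 |
| 0.06 | 0.03795 | 8.692 | 0.6621 | 0.2263 | 0.1183 | 0.8122 |
| 0.117 | 0.02828 | 2.276 | 0.8977 | 0.00232 | 0.00036 | 0.941 |

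Let $J_{\rm f}=[0.0005,0.002]$ and $J_{\rm s}=[0.06,0.117]$. By the table and continuity,
$$J_{\rm s}\subset\operatorname{int}F(J_{\rm f}),\qquad J_{\rm f}\cup J_{\rm s}\subset\operatorname{int}F(J_{\rm s}).$$

On $S$, formula (7) reads $\kappa^2=1-\gamma\bar s\,[2v(1-\omega)+(1+q)\omega]$. The bracket increases with each of $v,q,\omega$, and these decrease with $\tau$. So $\kappa$ increases with $\tau$. By Table 1 and Lemma 2, for small $r_0$ an iteration is fast when $\tau_k\in J_{\rm f}$ and slow when $\tau_k\in J_{\rm s}$.

Apply Lemma 5 to $J_{\rm f},J_{\rm s}$, followed by the intervals of the prescribed sequence. □

In particular, every such ray contains starts, arbitrarily near the solution, whose iterations are eventually all slow. Since $\log|\bar q|/\log0.812>9$, these runs asymptotically need more than nine times as many iterations per digit as the reported ones.

## 5 | CONCLUSIONS

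Near an interior zero with scalar Jacobian, the hybrid method reduces to a scalar recursion for its tilt. On separable problems with identical components, constant initial vectors place the method at a fixed point of this recursion. For Problem 6 with the published parameters, that fixed point is strongly repelling.

For $a\ge1$, accurate line searches and over-relaxation, the angle weight improves on every positive constant weight in the sense of (11). It still has only half the speed of HS and a quarter of that of the memoryless method. In the same regime, the bound $1-c\sqrt\sigma$ on the convergence factor has the sharp order. The almost-everywhere rate at fixed $\sigma$ and the case of a nonscalar Jacobian are not settled here.
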